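# On the global behavior of the network SIRS epidemic model for a class of non-exponential immunity laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the SIRS epidemic model on a finite directed network. Infectious periods are exponential, the duration of immunity need not be, and each link may carry a transmission delay with finite mean. We introduce a class of *admissible* immunity laws. It contains every gamma law with shape at most two, every law realized by at most two recovered compartments, and every law with nonincreasing hazard rate and finite variance. We prove that, when the immunity laws are admissible, every trajectory converges to an equilibrium, whether or not the network is connected, and we identify the limit from the initial condition. In particular, on a connected network with $R_0>1$, the endemic equilibrium is then asymptotically stable and attracts every trajectory along which infection is ever present. The special case of exponential immunity without delays is a conjecture of Gatti and Como. The bounds on the shape and on the number of compartments are sharp: for every gamma law with shape larger than two, every connected graph admits weights and a recovery rate for which the endemic equilibrium is unstable.

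## I. Introduction

Compartmental models describe an epidemic through the fractions of susceptible, infected, and recovered individuals [1]. When several populations interact through a network, a basic question is whether the reproduction number $R_0$ determines the long-run behavior of all trajectories. On connected networks, the answer is positive for the SIS model [2], which is a monotone system. It is also positive for models with permanent immunity and vital dynamics [3], [4], where logarithmic Lyapunov functions are available. The SIRS model is not monotone, and the return flow from the recovered class obstructs the usual Lyapunov argument. Global stability of its endemic equilibrium has been obtained for rank-one interactions [5] and under restrictions on the parameters [6]–[8].

The closest work to ours is that of Gatti and Como [9]. For exponentially distributed immunity and any connected network, they prove that the endemic equilibrium is locally asymptotically stable when $R_0>1$. They conjecture that it attracts every initial state with some infection, and they leave non-connected networks open.

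A separate line of research concerns the duration of immunity in a single population. Hethcote, Stech, and van den Driessche [10] showed that three recovered compartments in series can destabilize the endemic equilibrium, whereas two cannot. Stech and Williams [11] gave conditions for global stability with distributed immunity. Hence, a global result on networks must restrict the immunity law.

In this paper, we prove global convergence on all finite networks, with arbitrary finite-mean transmission delays, for the admissible immunity laws of Definition 1 (Theorem 1). Different nodes may have different laws. For gamma laws and for compartmental laws, the range obtained is the largest possible (Theorem 2). Thus, the limit of two recovered compartments found in [10] for one population is also the exact limit for global stability on arbitrary connected networks. Both questions of [9] are answered as special cases. On non-connected networks, our description of equilibria and regions of attraction parallels the one known for the SIS model [12], [13].

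The main new ingredient is a dissipation inequality for a single node driven by a time-varying force of infection (Lemma 6). It places no restriction on the rates. From [3], [4] we borrow the function $s-1-\log s$, the summation over nodes with Perron weights, and the treatment of delays. The convexity argument in Lemma 5(iii) is that of Zames and Falb [14].

Section II presents the model and the admissible laws. Section III deals with equilibria, extinction, and persistence. Section IV contains the stability and instability theorems. The lemmas are proved in the appendices.

## II. Network SIRS epidemic model

Let $\mathcal V$ be a finite set of populations and $W\in\mathbb R_+^{\mathcal V\times\mathcal V}$ the interaction matrix. We say that $j$ *reaches* $i$ if $i=j$ or $(W^k)_{ij}>0$ for some $k\ge1$. A *class* is a maximal set of nodes that reach one another. The network is *connected* if $W$ is irreducible. The susceptible, infected, and recovered fractions take values in $\mathcal X=\{(x,y,z)\ge\mathbf 0: x+y+z=\mathbf 1\}$. The model of [9] is

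$$\dot y_i=x_i(Wy)_i-\gamma_iy_i,\qquad \dot z_i=\gamma_iy_i-\delta_iz_i,\tag{1}$$

with $\gamma_i,\delta_i>0$.

We replace the rate $\delta_i$ by an *immunity law* $F_i$. Throughout, this means a probability measure on $(0,\infty)$ with finite variance. Its survival function is $P_i(t)=F_i((t,\infty))$ and its mean is $m_i$. Each pair $(i,j)$ also has a *delay law* $K_{ij}$, which is a probability measure on $[0,\infty)$ with finite mean. For $t\ge0$, the dynamics are

$$\begin{aligned}
\dot y_i&=x_iu_i-\gamma_iy_i,\qquad x_i=1-y_i-z_i,\\
z_i(t)&=z_i^0(t)+\gamma_i\int_0^tP_i(s)y_i(t-s)\,ds,\\
u_i(t)&=u_i^0(t)+\sum_jW_{ij}\int_{[0,t]}y_j(t-s)\,K_{ij}(ds),
\end{aligned}\tag{2}$$

where the differential equation holds almost everywhere. The terms $z^0$ and $u^0$ account for events before time $0$. An *initial condition* is a triple $(y(0),z^0,u^0)$ such that, for every $i$:

- $y_i(0)\ge0$ and $y_i(0)+z_i^0(0)\le1$;
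- $z_i^0$ is Lipschitz, nonincreasing, and vanishes at infinity;
- $u_i^0$ is measurable, bounded, nonnegative, and vanishes at infinity.

Initial conditions are compared in the supremum norm. Node $i$ is a *seed* if $y_i(0)>0$ or if $(1-z_i^0)u_i^0$ is not almost everywhere zero.

Model (1) corresponds to $P_i(t)=e^{-\delta_it}$, $z_i^0(t)=z_i(0)e^{-\delta_it}$, $u^0=\mathbf 0$, and $K_{ij}$ concentrated at $0$. Its seeds are the initially infected nodes.

**Lemma 1.** For every initial condition, (2) has a unique solution on $[0,\infty)$. It stays in $\mathcal X$ and depends continuously on the initial condition on bounded intervals. If $i$ is reached by a seed, then $y_i(t)>0$ for all large $t$. Otherwise, $y_i\equiv0$.

*Proof.* See Appendix I. ∎

A *Bernstein function* is a function of the form

$$B(s)=B(0)+\beta s+\int_{(0,\infty)}(1-e^{-s\tau})\,\nu(d\tau),\qquad s\ge0,\tag{3}$$

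where $B(0),\beta\ge0$ and $\nu$ is a nonnegative measure with $\int\min\{1,\tau\}\,\nu(d\tau)<\infty$. Equivalently, $B$ is continuous and nonnegative, and $B'$ is completely monotone [15, Ch. 3]. Hats denote Laplace transforms.

**Definition 1.** For an immunity law $F$ with survival function $P$ and mean $m$, let

$$B_F(s)=\frac{\hat P(s)}{m\hat F(s)},\qquad s\ge0 .$$

The law is of *type I* if $1/B_F$ is a Bernstein function, and of *type II* if $B_F$ is a Bernstein function. It is *admissible* if it is of either type.

Exponential laws have $B_F\equiv1$ and are of both types.

**Proposition 1.** The following immunity laws are admissible:

(i) laws with nonincreasing hazard rate, i.e., with log-convex $P$, such as mixtures of exponentials and Weibull laws with shape at most $1$;

(ii) gamma laws with shape $0<k\le2$;

(iii) absorption times of continuous-time Markov chains with at most two transient states, such as sums of two independent exponentials.

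*Proof.* See Appendix II. ∎

**Remark 1.** System (2) also contains the network SEIRS model. Let $y_i$ be the latent fraction and $z_i$ the sum of the infectious and recovered fractions. Then $F_i$ is the law of a sum of two exponentials and, after rescaling the columns of $W$, $K_{ij}$ is exponential.

## III. Equilibrium points

Write $(K*f)(t)=\int_{[0,\infty)}f(t-s)K(ds)$, and similarly when $K$ is a function. A *complete solution* is a $C^1$ map $y:\mathbb R\to[0,1]^{\mathcal V}$ such that, on all of $\mathbb R$,

$$\dot y_i=x_iu_i-\gamma_iy_i,\qquad z_i=\gamma_iP_i*y_i,\qquad u_i=\sum_jW_{ij}K_{ij}*y_j,\tag{4}$$

with $x_i=1-y_i-z_i\ge0$. Its past up to any time determines an initial condition for (2), whose solution is its future.

Complete solutions arise as limits. Let $y^k$ be solutions of (2) whose initial conditions converge, and let $t_k\to\infty$. The shifts $y^k(t_k+\cdot)$ are uniformly Lipschitz. By the Arzelà–Ascoli and dominated convergence theorems, a subsequence converges locally uniformly to a complete solution, which we call a *limit solution*.

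An *equilibrium* is a constant complete solution $y^*$. It is *stable* if $\sup_{t\ge0}\|y(t)-y^*\|_\infty\to0$ as the initial condition tends to that of $y^*$. It is *asymptotically stable* if, in addition, solutions starting nearby converge to it. By (2), these properties carry over to $x$ and $z$.

Let $M=[\gamma]^{-1}W$, where $[\gamma]$ is the diagonal matrix of recovery rates, and let $R_0=\rho(M)$ be its spectral radius. At an equilibrium, $z_i^*=\gamma_im_iy_i^*$. Hence, as in [9], the equilibria are the nonnegative fixed points of the bounded nondecreasing map

$$\Phi_i(y)=\frac{(My)_i}{1+(1+\gamma_im_i)(My)_i}.$$

A class $\mathcal C$ is *supercritical* if $\rho(M_{\mathcal{CC}})>1$. The *endemic set* generated by a possibly empty family of supercritical classes is the set of all nodes that they reach.

**Lemma 2.** Every endemic set is the support of an equilibrium.

**Lemma 3.** Let $\mathcal S$ be an endemic set. If a complete solution vanishes identically on every supercritical class outside $\mathcal S$, then it vanishes identically outside $\mathcal S$.

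**Lemma 4.** Consider a solution of (2) and a supercritical class $\mathcal C$ reached by a seed. Then $\liminf_{t\to\infty}y_i(t)>0$ for every node $i$ reached by $\mathcal C$.

*Proofs.* See Appendix III. Admissibility is not needed for these three lemmas. ∎

## IV. Stability analysis

### A. A dissipation inequality

In this subsection, $y^*$ is an equilibrium whose support is an endemic set $\mathcal S$, and $y$ is a complete solution such that

$$\inf_{t\in\mathbb R}y_i(t)>0\ \text{ for } i\in\mathcal S,\qquad y_i\equiv0\ \text{ for } i\notin\mathcal S.\tag{5}$$

For $i\in\mathcal S$ we have $x_i^*u_i^*=\gamma_iy_i^*>0$, so we can define

$$a_i=\frac{x_i}{x_i^*},\quad b_i=\frac{y_i}{y_i^*},\quad \zeta_i=\frac{z_i}{z_i^*}=\frac{P_i}{m_i}*b_i,\quad c_i=F_i*b_i,\quad w_i=\frac{u_i}{u_i^*}.$$

Here $c_i$ is the normalized flow of individuals who lose immunity. Dropping the index $i$, we obtain from (4) that $x^*a+y^*b+z^*\zeta=1$ and

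$$x^*\dot a=\gamma y^*(c-aw),\qquad \dot b=\gamma(aw-b),\qquad z^*\dot\zeta=\gamma y^*(b-c).\tag{6}$$

By (5), the functions $b,c,\zeta,w$ lie between two positive constants. So does $a$, since it is bounded and satisfies $\dot a\ge\varepsilon-Ca$ on $\mathbb R$ for some $\varepsilon,C>0$. Moreover, $a,b,c,\zeta$ have bounded continuous derivatives.

Fix a class $\mathcal C\subseteq\mathcal S$. A *remainder* is a bounded $C^1$ function $\Theta:\mathbb R\to\mathbb R$ with the following property: if $b_i(t)\to1$ as $|t|\to\infty$ for all $i\in\mathcal C$, then $\Theta(t)\to0$ as $|t|\to\infty$. We write

- $f_1\simeq f_2$ if $f_1-f_2=\dot\Theta$ for some remainder $\Theta$;
- $f_1\succeq f_2$ if $f_1-f_2\ge\dot\Theta$ for some remainder $\Theta$.

Both relations are transitive and are preserved by nonnegative linear combinations. We use the convex functions

$$g(s)=s-1-\log s,\qquad \eta(s)=s\log s-s+1,$$

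which are positive on $(0,\infty)$ except at $s=1$.

**Lemma 5.** At every node of $\mathcal C$, the following hold.

(i) $\frac{d}{dt}U(a,b)\simeq0$ for every $U\in C^1((0,\infty)^2)$. Likewise, for every continuous $\chi$,
$$\chi(a)(c-aw)\simeq0,\qquad\chi(b)(aw-b)\simeq0,\qquad\chi(\zeta)(b-c)\simeq0.$$

(ii) $\varphi(b)\succeq\varphi(K*b)$ for $\varphi\in\{g,\eta\}$ and every probability measure $K$ on $[0,\infty)$ with finite mean. In particular, $\eta(b)\succeq\eta(c)$ and $\eta(b)\succeq\eta(\zeta)$.

(iii) Let $\psi$ be continuous and nondecreasing on $(0,\infty)$. If $F$ is of type I, then $\psi(\zeta)(c-\zeta)\succeq0$. If $F$ is of type II, then $\psi(c)(\zeta-c)\succeq0$.

*Proof.* See Appendix IV. ∎

The next result is the core of the paper. It says that, on average and as measured by $g$, the prevalence at a node deviates from equilibrium less than the force of infection that drives it.

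**Lemma 6.** Consider a node of $\mathcal C$ with an admissible immunity law. There is a continuous function $d\ge0$ on the closure of the range of $(a,b,c)$, vanishing only at points with $b=1$, such that

$$g(w)-g(b)\succeq d(a,b,c).$$

*Proof.* See Appendix V for type I and Appendix VI for type II. ∎

**Proposition 2.** If all immunity laws are admissible and the complete solution $y$ satisfies (5), then $y\equiv y^*$.

*Proof.* Order the classes in $\mathcal S$ so that each comes after those that reach it. By induction, it suffices to prove that $b_i\equiv1$ on a class $\mathcal C$, assuming that $b_j\equiv1$ for every $j\in\mathcal S\setminus\mathcal C$ that reaches $\mathcal C$.

The matrix $\Pi_{ij}=W_{ij}y_j^*/u_i^*$, $i,j\in\mathcal S$, is stochastic, and $w_i=\sum_{j\in\mathcal S}\Pi_{ij}K_{ij}*b_j$. For $i\in\mathcal C$, Lemma 5(ii), the induction hypothesis, and convexity give

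$$\sum_{j\in\mathcal C}\Pi_{ij}\,g(b_j)\succeq\sum_{j\in\mathcal S}\Pi_{ij}\,g(K_{ij}*b_j)\ge g(w_i).$$

The block $\Pi_{\mathcal{CC}}$ is substochastic, and it is irreducible or scalar. Hence there is a positive vector $\pi$ with $\pi^T\Pi_{\mathcal{CC}}\le\pi^T$. Using $g\ge0$ and Lemma 6, we get

$$0\succeq\sum_{i\in\mathcal C}\pi_i\big(g(w_i)-g(b_i)\big)\succeq D,\qquad D=\sum_{i\in\mathcal C}\pi_id_i(a_i,b_i,c_i).$$

Thus $0\le D\le-\dot\Theta$ for some remainder $\Theta$, so $D$ is integrable on $\mathbb R$. It is also uniformly continuous, hence $D(t)\to0$ as $|t|\to\infty$. By compactness and Lemma 6, $b_i(t)\to1$ as $|t|\to\infty$ for all $i\in\mathcal C$. Therefore $\Theta$ vanishes at $\pm\infty$, and $\int_{\mathbb R}D\le0$. It follows that $D\equiv0$, so $b_i\equiv1$ on $\mathcal C$. ∎

### B. Global convergence

We can now prove the main result.

**Theorem 1.** Consider the model (2) with any nonnegative interaction matrix, positive recovery rates, delay laws with finite mean, and admissible immunity laws. Then:

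(i) each endemic set $\mathcal S$ is the support of exactly one equilibrium $y^{\mathcal S}$, and there are no other equilibria;

(ii) every solution converges to $y^{\mathcal S}$, where $\mathcal S$ is generated by the supercritical classes that are reached by a seed;

(iii) the equilibrium supported on the largest endemic set is asymptotically stable, and all the others are unstable.

*Proof.* Fix a solution and let $\mathcal S$ be as in (ii). Let $y^*$ be any equilibrium with support $\mathcal S$, which exists by Lemma 2. By Lemma 1, the solution vanishes on the supercritical classes outside $\mathcal S$. By Lemmas 3 and 4, each of its limit solutions then satisfies (5), so it equals $y^*$ by Proposition 2. Hence $y(t)\to y^*$.

Now apply this to a constant solution. Its support contains its seeds and all the nodes that they reach. The convergence just proved shows that this support is the endemic set $\mathcal S$, and that the constant solution equals every equilibrium with that support. This proves (i) and (ii).

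For (iii), let $\mathcal S$ be generated by all the supercritical classes, and let $y^*=y^{\mathcal S}$. At every equilibrium, all susceptible fractions are positive. Thus an arbitrarily small increase of $y(0)$ makes every node a seed, and the resulting solution converges to $y^*$. Hence all other equilibria are unstable. Moreover, for initial conditions near that of $y^*$, all nodes of $\mathcal S$ are seeds, so the solution converges to $y^*$.

Suppose that $y^*$ is not stable. Then there are $\varepsilon>0$, smaller than every positive entry of $y^*$, solutions $y^k$ whose initial conditions tend to that of $y^*$, and times $t_k$ such that
$$\|y^k(t)-y^*\|_\infty\le\varepsilon\ \text{ on }[0,t_k],\qquad\|y^k(t_k)-y^*\|_\infty=\varepsilon.$$
Continuous dependence forces $t_k\to\infty$. Let $\tilde y$ be a corresponding limit solution. By Lemma 3, it vanishes outside $\mathcal S$. For $i\in\mathcal S$, we have $\tilde y_i\ge y_i^*-\varepsilon$ on $(-\infty,0]$. On $[0,\infty)$, $\tilde y_i$ is positive and converges to $y_i^*$ by (ii). Thus $\tilde y$ satisfies (5), and Proposition 2 contradicts $\|\tilde y(0)-y^*\|_\infty=\varepsilon$. ∎

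On a connected network, the only possible endemic sets are $\emptyset$ and $\mathcal V$. This gives the following.

**Corollary 1.** Under the assumptions of Theorem 1, let $W$ be irreducible.

(i) If $R_0\le1$, the disease-free equilibrium is globally asymptotically stable.

(ii) If $R_0>1$, the endemic equilibrium is asymptotically stable and attracts exactly the solutions with $y\not\equiv\mathbf 0$. For the model (1), its region of attraction is $\mathcal X\setminus\{y=\mathbf 0\}$.

### C. Sharpness

The next result uses the instability mechanism of [10]. We include a proof that covers non-integer shapes.

**Theorem 2.** Let $F$ be an immunity law such that $\operatorname{Re}\hat P(\mathrm i\omega)<0$ for some $\omega>0$. This holds for every gamma law with shape $k>2$. Then every connected graph with at least one link admits positive link weights and a common recovery rate such that, with $F_i=F$ and no delays, $R_0>1$ and the endemic equilibrium is unstable.

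*Proof.* Since $\hat P(\mathrm i\omega)=(1-\hat F(\mathrm i\omega))/(\mathrm i\omega)$, a gamma law with shape $k$ and scale $\tau$ satisfies
$$\omega\operatorname{Re}\hat P(\mathrm i\omega)=|\hat F(\mathrm i\omega)|\sin(k\arctan(\tau\omega)).$$
This is negative for some $\omega>0$ when $k>2$.

In general, the assumption implies $\hat F(\mathrm i\omega)\ne1$, hence $\operatorname{Im}\hat P(\mathrm i\omega)<0$. For $\lambda_0=\varepsilon+\mathrm i\omega$ with small $\varepsilon>0$, the numbers
$$\kappa=-\omega/\operatorname{Im}\hat P(\lambda_0),\qquad u^*=-\varepsilon-\kappa\operatorname{Re}\hat P(\lambda_0)$$
are therefore positive, and $\lambda_0$ is a zero of $\Delta(\lambda)=\lambda+u^*+\kappa\hat P(\lambda)$.

Set $\gamma=\kappa/u^*$, and choose weights with all row sums equal to $\lambda_W=\gamma+u^*(1+\gamma m)$. Then $R_0=\lambda_W/\gamma>1$, and the endemic equilibrium is $y^*=(u^*/\lambda_W)\mathbf 1$. For $y(t)=e^{\xi(t)}y^*$ with scalar $\xi$, system (4) reduces to

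$$\dot\xi=-\mu*(e^\xi-1),\tag{7}$$

where $\mu$ has an atom of mass $u^*$ at $0$ and density $\kappa P$ on $(0,\infty)$. Note that $\Delta(\lambda)=\lambda+\hat\mu(\lambda)$.

The function $\Delta$ has finitely many zeros with real part at least $\varepsilon$. Let $\lambda_1$ be one with the largest real part $\sigma>0$. Let $r$ be the differential resolvent of $\mu$, i.e., the solution of $\dot r=-\mu*r$ on $[0,\infty)$ with $r(0)=1$ and $r=0$ on $(-\infty,0)$. The differential resolvent of a finite measure $\mu'$ is integrable whenever $\lambda+\hat\mu'(\lambda)$ has no zeros with $\operatorname{Re}\lambda\ge0$ [16, Ch. 3, Thm. 3.5]. Applying this after a shift by $2\sigma$, we obtain
$$C:=4\int_0^\infty|(r*\mu)(t)|e^{-2\sigma t}\,dt<\infty.$$

Consider the continuous functions $\xi$ on $(-\infty,-T]$ with $|\xi(t)-\operatorname{Re}e^{\lambda_1t}|\le Ce^{2\sigma t}$. For large $T$, they satisfy $|\xi(t)|\le2e^{\sigma t}\le1$. On this range, $e^\xi-1-\xi$ is bounded by $4e^{2\sigma t}$ and has Lipschitz constant at most $4e^{-\sigma T}$. Hence, for large $T$, the map
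$$\xi\mapsto\operatorname{Re}e^{\lambda_1t}-r*\mu*(e^\xi-1-\xi)$$
is a contraction of this set in the metric $\sup_te^{-2\sigma t}|\xi_1(t)-\xi_2(t)|$.

Its fixed point is a nonzero solution of (7) that tends to $0$ as $t\to-\infty$. Its past up to time $t_0$ defines initial conditions that converge to that of $y^*$ as $t_0\to-\infty$. The corresponding solutions all reach the same positive distance from $y^*$, so $y^*$ is unstable. ∎

**Corollary 2.** Let all nodes have the same gamma immunity law, with shape $k$. The conclusion of Corollary 1(ii) holds for all irreducible interaction matrices and recovery rates with $R_0>1$ if and only if $k\le2$.

Taking $k=3$ shows that the bound of two transient states in Proposition 1(iii) is also sharp.

## V. Conclusion

For admissible immunity laws, the limit of every trajectory of the network SIRS model is determined by the supercritical classes that the infection reaches. Neither the topology, nor heterogeneous rates, nor finite-mean transmission delays can sustain oscillations. Among gamma laws, this holds exactly up to shape two.

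We do not claim that admissibility is necessary for general laws. Theorem 2 gives the necessary condition $\operatorname{Re}\hat P(\mathrm i\omega)\ge0$ for all $\omega$. Non-admissible laws that satisfy it are left open.

## Appendix I. Proof of Lemma 1

Replace $x_iu_i$ in (2) by the product of positive parts $x_i^+u_i^+$. The right-hand side is a causal functional of $y$, locally Lipschitz in the supremum norm. The contraction principle and Gronwall's inequality give local existence, uniqueness, and continuous dependence.

Since $\dot y_i\ge-\gamma_iy_i$, we have $y\ge\mathbf 0$, hence $z,u\ge\mathbf 0$. Moreover,
$$\dot x_i=-x_i^+u_i-\dot z_i^0+\gamma_i\int_{[0,t]}y_i(t-s)F_i(ds)\ge-x_i^+u_i,$$
so $x\ge\mathbf 0$. Thus the solution solves (2), stays in $\mathcal X$, and is global. Uniqueness for (2) itself follows from the same Lipschitz property. We also record that

$$y_i(t-s)\le e^{\gamma_is}y_i(t)\tag{8}$$

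for $0\le s\le t$. For complete solutions, (8) holds for all $t$ and all $s\ge0$.

By (8), either $y_i\equiv0$ or $y_i$ is eventually positive. If $y_i\equiv0$, then $(1-z_i^0)u_i=0$ almost everywhere. In that case $i$ is not a seed, and no $j$ with $W_{ij}>0$ is eventually positive. Hence all nodes reached by a seed are eventually positive. The remaining nodes form a closed subsystem that is solved by $y=\mathbf 0$, and uniqueness applies. ∎

## Appendix II. Proof of Proposition 1

(i) The reciprocal of the Laplace transform of a positive, nonincreasing, log-convex, locally integrable function is a Bernstein function [15, Ch. 11]. Thus $1/\hat P$ has the form (3), with $\beta=\lim_{s\to\infty}1/(s\hat P(s))=1$. Since $\hat F=1-s\hat P$, the function $1/B_F=m(1/\hat P-s)$ also has the form (3).

(ii) For $k\le1$, the density is completely monotone, so the law is a mixture of exponentials and (i) applies. For $1\le k\le2$ and scale $\tau$,
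$$B_F(s)=\frac{(1+\tau s)^k-1}{k\tau s}=\int_0^1(1+\theta\tau s)^{k-1}\,d\theta,$$
which is an average of Bernstein functions.

(iii) Let $G$ be the generator restricted to the transient states, and $\alpha$ the initial distribution. Then
$$\hat P(s)=\alpha^T(sI-G)^{-1}\mathbf 1,\qquad\hat F(s)=\alpha^T(sI-G)^{-1}(-G\mathbf 1).$$
Over the common denominator $\det(sI-G)$, both numerators have degree at most one and nonnegative coefficients. Hence $B_F(s)=(1+\tau_1s)/(1+\tau_2s)$ with $\tau_1,\tau_2\ge0$. If $\tau_1\ge\tau_2$, this equals $1+(\tau_1-\tau_2)s/(1+\tau_2s)$, a Bernstein function. Otherwise, the same argument applies to $1/B_F$. ∎

## Appendix III. Proofs of Lemmas 2, 3, and 4

*Proof of Lemma 2.* We use the monotone iteration of [9]. Let $v$ be the sum of the right Perron vectors of the blocks $M_{\mathcal{CC}}$ of the generating classes, each extended by zero. For small $\varepsilon>0$, we have $\Phi(\varepsilon v)\ge\varepsilon v$. The iterates $\Phi^k(\varepsilon v)$ therefore increase to a fixed point. Since $\Phi_i(y)>0$ exactly when $(Wy)_i>0$, its support is the set of nodes reached by those classes. ∎

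*Proof of Lemma 3.* Let $\bar y_i=\sup_ty_i(t)$, and suppose that $\mathcal N=\{i\notin\mathcal S:\bar y_i>0\}$ is nonempty. The inequality $\dot y_i\le(1-y_i)(W\bar y)_i-\gamma_iy_i$ holds on all of $\mathbb R$, so
$$\bar y_i\le\frac{(M\bar y)_i}{1+(M\bar y)_i}.$$
Since $W_{ij}=0$ for $i\notin\mathcal S$ and $j\in\mathcal S$, we obtain $\bar y_i<\sum_{j\in\mathcal N}M_{ij}\bar y_j$ for all $i\in\mathcal N$. Thus $\rho(M_{\mathcal{NN}})>1$. As $M$ is block triangular with respect to the classes, some supercritical class meets $\mathcal N$. This contradicts the assumption. ∎

*Proof of Lemma 4.* Choose $\varepsilon>0$ small and $L$ large, so that $\gamma_i\int_L^\infty P_i\le\varepsilon/3$ for $i\in\mathcal C$ and the matrix
$$\tilde M_{ij}=(1-\varepsilon)M_{ij}K_{ij}([0,L]),\qquad i,j\in\mathcal C,$$
is irreducible with spectral radius $\varrho>1$. Let $v$ be its positive left Perron vector. Choose $t_0\ge L$ with $z_i^0(t_0)\le\varepsilon/3$ and $y_i(t_0)>0$ on $\mathcal C$. By (8),

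$$1-x_i(t)\le 2\varepsilon/3+e^{\gamma_iL}y_i(t),\qquad t\ge t_0,\quad i\in\mathcal C.\tag{9}$$

For $t\ge t_0$, define
$$V(t)=\sum_{i\in\mathcal C}v_i\Big[\frac{y_i(t)}{\gamma_i}+(1-\varepsilon)\sum_{j\in\mathcal C}M_{ij}\int_{[0,L]}\int_{t-s}^ty_j(\tau)\,d\tau\,K_{ij}(ds)\Big].$$
By (9), there is $V_0>0$ such that $V\le V_0$ implies $x_i\ge1-\varepsilon$ on $\mathcal C$. In that case, $\dot V\ge(\varrho-1)\sum_{i\in\mathcal C}v_iy_i\ge0$. Hence $V(t)\ge\min\{V(t_0),V_0\}>0$. By (8), $V$ is at most a constant multiple of $\sum_{j\in\mathcal C}y_j$. Therefore $\sum_{j\in\mathcal C}y_j(t)\ge\varepsilon'$ for some $\varepsilon'>0$ and all $t\ge t_0$.

Suppose that $\liminf y_i=0$ for a node $i$ reached by $\mathcal C$. Then some limit solution satisfies $\tilde y_i(0)=0$ and $\sum_{j\in\mathcal C}\tilde y_j\ge\varepsilon'$ on $\mathbb R$. By (8), $\tilde y_i$ vanishes on $(-\infty,0]$. There $\tilde x_i=1$, and so $\tilde u_i=0$. Thus every $\tilde y_j$ with $W_{ij}>0$ has a zero, and hence vanishes on a left half-line. Iterating along paths, all $\tilde y_j$ with $j\in\mathcal C$ vanish on a common left half-line, a contradiction. ∎

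## Appendix IV. Proof of Lemma 5

If $b\to1$ as $|t|\to\infty$, then also $c,\zeta,a\to1$, by dominated convergence. This shows that the functions $\Theta$ below are remainders.

(i) Take $\Theta=U(a,b)-U(1,1)$. For the other relations, use (6) and differentiate $\int_1^a\chi$, $\int_1^b\chi$, and $\int_1^\zeta\chi$.

(ii) The tail $\bar K(s)=K((s,\infty))$ is integrable. With $\Theta=\bar K*\varphi(b)$, Jensen's inequality gives
$$\varphi(b)-\varphi(K*b)\ge\varphi(b)-K*\varphi(b)=\dot\Theta.$$
The density $P/m$ has finite mean because $F$ has finite variance.

(iii) Let $F$ be of type II. Then $B_F$ has the form (3) with $B_F(0)=1$. Finite variance gives $B_F'(0)<\infty$, so $N(\tau)=\nu((\tau,\infty))$ is integrable, and
$$\hat P(s)/m=\big(1+\beta s+s\hat N(s)\big)\hat F(s).$$
It follows that

$$\zeta-c=\beta\dot c+N*\dot c=\beta\dot c+\int\big(c(t)-c(t-\tau)\big)\,\nu(d\tau).\tag{10}$$

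Indeed, the first equality is a linear identity in $b$. It holds for compactly supported $C^1$ functions by Laplace transform, and extends by cutoff and dominated convergence to bounded $C^1$ functions with bounded derivative. The second equality is Fubini's theorem.

The function $\Psi(s)=\int_1^s\psi$ is convex, so $\psi(s)(s-s')\ge\Psi(s)-\Psi(s')$. Multiplying (10) by $\psi(c)$ gives
$$\psi(c)(\zeta-c)\ge\dot\Theta,\qquad\Theta=\beta\Psi(c)+N*\Psi(c).$$
For type I, use $1/B_F$ and exchange the roles of $c$ and $\zeta$. ∎

## Appendix V. Proof of Lemma 6 for type I

Let $p=y^*/x^*$ and
$$h=a+p(b-1)=1-\frac{z^*}{x^*}(\zeta-1),$$
so that $\dot h=\gamma p(c-b)$. In the coordinates $(h,b)$, on the region where $a>0$ and $b>0$, define

$$U=\begin{cases}g(b),&b\le1,\\[4pt]\displaystyle\int_1^b\frac{1-1/s}{h-p(s-1)}\,ds,&b\ge1.\end{cases}$$

The denominator is at least $a$. Both expressions vanish together with their gradients at $b=1$, so $U$ is $C^1$. Let $A=-p\,\partial_hU$. Then $A=0$ for $b\le1$, while for $b>1$

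$$0<A=\int_1^b\frac{p\,(1-1/s)}{(h-p(s-1))^2}\,ds<\Big(1-\frac1b\Big)\Big(\frac1a-\frac1h\Big).\tag{11}$$

By (6),
$$g(w)-g(b)-\dot U/\gamma=E+A(c-b),\qquad E=g(w)-g(b)-(aw-b)\,\partial_bU.$$

We claim that $E\ge(b-1)(1/a-1)$. For $b\ge1$, we have $\partial_bU=(1-1/b)/a$, and expanding gives
$$E=g(w/b)+(b-1)(1/a-1).$$
For $b<1$, let $q=b+(1-b)a$. Expanding and using concavity of the logarithm gives
$$E=g(qw/b)+\log q\ge(1-b)\log a\ge(1-b)(1-1/a).$$
This proves the claim. Since $Ac\ge0$, Lemma 5(i) yields

$$g(w)-g(b)\succeq(b-1)(1/a-1)-Ab.\tag{12}$$

Fix $0<\underline a<\min\{1,\inf_ta(t)\}$ and set $\psi(\zeta)=1/\max\{h,\underline a\}-1$. This is a continuous nondecreasing function of $\zeta$ with $\psi(1)=0$. By Lemma 5(i) and (iii),
$$(b-1)\psi(\zeta)\simeq(c-1)\psi(\zeta)\succeq(\zeta-1)\psi(\zeta)\ge0.$$
Together with (12), this gives $g(w)-g(b)\succeq d$, where
$$d=(b-1)\Big(\frac1a-\frac1{\max\{h,\underline a\}}\Big)-Ab.$$

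If $b>1$, then $h>a>\underline a$, and $d>0$ by (11). If $b<1$, then $A=0$ and $\max\{h,\underline a\}<a$, so again $d>0$. If $b=1$, then $d=0$. ∎

## Appendix VI. Proof of Lemma 6 for type II

Let $n=z^*/y^*$, and recall that $z=z^*\zeta=1-x^*a-y^*b$.

*Step 1: an identity.* Expanding $g$ and using $1-z=x^*a+y^*b$, we find
$$g(w)-g(b)=J+(1-y^*)w-(x^*+z)\frac{aw}b+1-b+z\log a,$$
where
$$J=(1-z)\,g(w/b)+z\,g(aw/b)\ge0.$$
Lemma 5(i) gives $w\simeq c/a$ and $aw/b\simeq1$. It also gives
$$\frac1\gamma\frac d{dt}(z\log b)=y^*(b-c)\log b+z\Big(\frac{aw}b-1\Big)\simeq0.$$
Hence $g(w)-g(b)\simeq J+X$, with
$$X=(1-y^*)\frac ca+1-x^*-z-b+z\log a+y^*(b-c)\log b.$$
Using $1-y^*=x^*a+y^*(b-1)+z=x^*+z^*$, this can be rearranged as
$$\begin{aligned}X={}&(1-y^*)(c-b)+z^*(\zeta-c)\log c\\&+y^*\Big[n\zeta\,g(c/a)+n\eta(c)+\eta(b)+c\,g(b)+c(b-1)\Big(\frac1a-1\Big)\Big].\end{aligned}$$
The first term is $\simeq0$ by Lemma 5(i). The second is $\succeq0$ by Lemma 5(iii) with $\psi=\log$.

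*Step 2: a lower bound for $J$.* Since $1-z\ge y^*b$ and $g\ge0$,
$$J\ge y^*b\,\big[g(w/b)-g(aw/b)\big]=y^*\big[(1/a-1)aw+b\log a\big].$$
We use this bound when $a\ge1$, and $J\ge0$ when $a<1$. Lemma 5(i) with $\chi(a)=\min\{1/a-1,0\}$ allows us to replace $aw$ by $c$, so
$$J\succeq y^*\big[(1/a-1)c+b\log a\big]\mathbb 1_{\{a\ge1\}}.$$
Adding this to the last term of $X$ produces $y^*\Gamma$, where
$$\Gamma=\begin{cases}c(b-1)(1/a-1),&a<1,\\ b\,[c(1/a-1)+\log a]=b\,[g(c/a)-g(c)],&a\ge1.\end{cases}$$
The function $\Gamma$ is continuous, as both expressions vanish at $a=1$.

*Step 3: definition of $d$.* Let $H=\eta(b)$ if $n\ge1$, and $H=n\eta(\zeta)$ if $n<1$. Then
$$n\eta(c)+\eta(b)\succeq\eta(c)+H.$$
This is immediate for $n\ge1$. For $n<1$, Lemma 5(ii) gives $\eta(b)\succeq(1-n)\eta(c)+n\eta(\zeta)$. Altogether, $g(w)-g(b)\succeq y^*Q$, where
$$Q=n\zeta\,g(c/a)+\eta(c)+c\,g(b)+H+\Gamma.$$
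We take $d=y^*Q$.

*Step 4: positivity.* All terms of $Q$ other than $\Gamma$ are nonnegative. We distinguish three cases.

(a) *Either $a<1\le b$, or $c\le1\le a$.* Then $\Gamma\ge0$, using $\log a\ge1-1/a$ in the second alternative. Hence $Q\ge c\,g(b)$.

(b) *$a\ge1$ and $c>1$.* Let $\ell=\log c>0$. Since $\Gamma\ge-b\,g(c)$,
$$Q\ge\eta(c)+c\,g(b)-b\,g(c)=b(1+\ell)-c\log b+c\ell-2c+1.$$
The right-hand side is minimized at $b=c/(1+\ell)$. Therefore
$$Q\ge c\,\big[\log(1+\ell)-1+e^{-\ell}\big]=c\int_0^\ell\Big(\frac1{1+s}-e^{-s}\Big)ds>0.$$

(c) *$a<1$ and $b<1$.* Let $\theta=1-b$, $v=c/a$, and $n_0=\min\{n,1\}$. Then

$$n\zeta=n+\theta+\frac{x^*}{y^*}(1-a)>n_0+\theta,\tag{13}$$

and $c\,g(b)+\Gamma=-c\log b-\theta v$. Thus
$$Q\ge\big[(n_0+\theta)g(v)-\theta v\big]+\big[\eta(c)-c\log b\big]+H.$$
The first bracket is minimized at $v=1+\theta/n_0$, where it equals $-(n_0+\theta)\log(1+\theta/n_0)$. The second is minimized at $c=b$, where it equals $\theta$. Hence
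$$Q\ge H-n_0\,\eta(1+\theta/n_0).$$
If $n<1$, the right-hand side is $n[\eta(\zeta)-\eta(1+\theta/n)]$. This is positive by (13), as $\eta$ is increasing on $[1,\infty)$. If $n\ge1$, it is
$$\eta(1-\theta)-\eta(1+\theta)=-\int_0^\theta\log(1-s^2)\,ds>0.$$

The three cases are exhaustive. They show that $Q\ge0$, and that $Q=0$ implies $b=1$. ∎
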